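Claude

*Autonomous unpublished manuscript*

LETTER

# Shannon Error Entropy with Many Classes: Wide Gaussian Kernels Preserve the Bayes Decision, Narrow Ones Can Erase It

Error entropy minimization (EEM) rests on the premise that a concentrated error leaves the class information in the output. This letter examines that premise for any number of classes. We use one-hot targets, unconstrained real outputs, and Shannon's entropy of the error density smoothed by a gaussian kernel of width $h$. For every fixed $h\ge4$, each global minimizer determines the posterior class probabilities, whatever the distribution. An explicit decoder then attains the Bayes error, with bounds independent of the number of classes. For narrow kernels the premise is false. Take any two-class problem in which only the constant decision rules minimize the discrete error entropy, such as two equiprobable gaussian classes one standard deviation apart. Once $h$ is small enough, an arbitrarily small perturbation, which adds many rare classes and is tuned to $h$, makes every global minimizer constant on the original inputs. A second perturbation, the same for all small $h$, makes every minimizer rank the two classes backward. Apart from ties, the condition on the two-class problem is necessary for the first effect.

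## 1 Introduction

The EEM principle trains a system by minimizing the entropy of the difference between target and output. Its usual justification is that this maximizes the mutual information between the two (Erdogmus & Principe, 2000). Good classification results have been reported with it (Silva, Marques de Sá, & Alexandre, 2005).

Silva, Felgueiras, Alexandre, and Marques de Sá (2006) asked whether EEM can attain the Bayes error. For univariate two-class splits, they found that the optimal split becomes an entropy maximum when the classes are close. They also observed that heavy smoothing helps. Later work treated real-valued outputs and recommended oversmoothed, or "fat," estimates of the error density (Silva, Marques de Sá, & Alexandre, 2010; Marques de Sá, Silva, Santos, & Alexandre, 2013). Li, Chen, Yoshimura, and Koike (2019) discuss local minima at which all inputs receive the same class.

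The closest general results concern scalar regression with Rényi's quadratic entropy. Hu, Fan, Wu, and Zhou (2013) proved consistency when the kernel width tends to infinity. Fan, Hu, Wu, and Zhou (2016) proved it at a fixed width for certain symmetric noises. They also gave a heteroskedastic model whose regression function does not minimize the entropy. These results do not settle the classification question. Label noise is asymmetric and depends on the input, and a biased output may still contain everything needed for the Bayes decision.

We therefore ask whether any function of the EEM output attains the Bayes error. For one-hot targets and the gaussian-smoothed Shannon entropy, the answer depends on the kernel width. A fixed numerical width suffices for all distributions and all numbers of classes. At small widths, many rare classes of negligible total probability can reduce the global minimizer to guessing. Apart from ties, the two-class problems exposed to this failure are exactly those in which the discrete criterion of Silva et al. (2006) prefers a constant rule. Thus, a distribution-free guarantee for all numbers of classes requires a kernel that is not too narrow.

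Section 2 sets up the problem. Sections 3 and 4 treat wide and narrow kernels, section 5 treats finite samples, and section 6 discusses the scope of the results.

## 2 The Multiclass Problem

Let $X$ be an input in a measurable space $\mathcal X$, and let $C\in\{1,\dots,K\}$ be its class. The target is $T=t_C$, where $t_1,\dots,t_K$ are the unit vectors of $\mathbb R^K$. The posterior $\eta(x)=\mathbb E[T\mid X=x]$ lies in the probability simplex $S$. A classifier is a measurable map $f:\mathcal X\to\mathbb R^K$, with error $E=T-f(X)$. We write $|\cdot|$ for the Euclidean norm.

Let $\phi_e$ be the density of $e+hZ$, where $Z$ is an independent standard gaussian vector. The population version of the Parzen estimate of the error density is $p_f=\mathbb E\phi_E$. We study

$$H_h(f)=-\int p_f\log p_f-\frac K2\log(2\pi e h^2)=\mathbb E J_f(E),\qquad J_f(e)=\mathrm{KL}(\phi_e\|p_f).\tag{2.1}$$

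This is the mutual information between $E$ and $E+hZ$. Hence $0\le H_h(f)\le H_0(f)$, where $H_0$ is the discrete entropy of $E$. Adding a constant vector to $f$ changes neither quantity. A *minimizer* attains the infimum $H_h^*$ over all classifiers.

We use standard information inequalities freely (Cover & Thomas, 2006). For any density $p$,

$$\mathbb E\,\mathrm{KL}(\phi_E\|p)=H_h(f)+\mathrm{KL}(p_f\|p).\tag{2.2}$$

Put $\ell_f(\pi,y)=\sum_k\pi_kJ_f(t_k-y)$ for $\pi\in S$. Equation 2.2 gives

$$H_h(g)\le\mathbb E\,\ell_f(\eta(X),g(X)),\quad\text{with equality for }g=f.\tag{2.3}$$

The ratio $\Lambda_f=p_f/\phi_0$ is a mixture of exponentials of affine functions, so it is log-convex. Since

$$J_f(e)=\frac{|e|^2}{2h^2}-\mathbb E\log\Lambda_f(e+hZ),\tag{2.4}$$

the function $J_f(e)-|e|^2/2h^2$ is concave.

For bounded $f$, let $m_f(u)=\mathbb E[E\mid E+hZ=u]$ and $M_f(e)=\mathbb E\,m_f(e+hZ)$. Differentiation gives

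$$h^2\nabla J_f(e)=e-M_f(e),\qquad h^2\nabla m_f(u)=\mathrm{Cov}(E\mid E+hZ=u).\tag{2.5}$$

An input with output $y$ and posterior $\pi$ is thus subject to the force

$$\Gamma_{f,y}(\pi)=-h^2\nabla_y\ell_f(\pi,y)=\pi-y-\sum_k\pi_kM_f(t_k-y),\tag{2.6}$$

a version of the information force of Principe (2010). Let $G_f(x)=\Gamma_{f,f(x)}(\eta(x))$. Because $\nabla^2J_f\preceq h^{-2}I$, taking $g=f+G_f$ in inequality 2.3 yields

$$\mathbb E|G_f(X)|^2\le2h^2\,(H_h(f)-H_h^*).\tag{2.7}$$

## 3 EEM with Wide Kernels

**3.1 Recovering the Posterior.** We decode an output by finding the posterior that comes closest to holding it in equilibrium:

$$\psi_f(y)=\arg\min_{\pi\in S}|\Gamma_{f,y}(\pi)|.\tag{3.1}$$

This plays the role of the inverse link of a composite loss (Williamson, Vernet, & Reid, 2016), although here the loss depends on the classifier's own errors.

**Lemma 1.** *If $h\ge4$ and $|f|\le2$, then $|\Gamma_{f,y}(\pi)-\Gamma_{f,y}(\pi')|\ge0.3\,|\pi-\pi'|$ for all $y$ and all $\pi,\pi'\in S$. In particular, $\psi_f$ is single valued and continuous.*

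**Proof.** Let $v=\pi-\pi'$ and $W=\sum_kv_k\exp(Z_k/h-1/2h^2)$. The summands are independent and $\sum_kv_k=0$. So $W$ has mean zero and variance $(e^{1/h^2}-1)|v|^2$. For a unit vector $a$, a gaussian change of measure gives

$$a\cdot\sum_kv_kM_f(t_k-y)=\mathbb E\,[\,W\,a\cdot m_f(hZ-y)\,].$$

The values of $a\cdot m_f$ lie in an interval of length $4+\sqrt2$. By the Cauchy-Schwarz inequality, the right side is at most $\frac12(4+\sqrt2)(e^{1/16}-1)^{1/2}|v|\le0.7|v|$. Now use equation 2.6. ∎

**Theorem 1.** *Let $h\ge4$. For every $K$ and every distribution of $(X,C)$:*

*(a) A minimizer exists. Each minimizer, translated so that $\mathbb E E=0$, satisfies $|f-\eta|\le7/h^2$ almost surely.*

*(b) Every classifier with $|f|\le2$ satisfies*

$$\mathbb E\,|\psi_f(f(X))-\eta(X)|^2\le90\,h^2\,(H_h(f)-H_h^*).\tag{3.2}$$

*Consequently, the output of each minimizer determines $\eta(X)$ and has the same mutual information with $C$ as $X$ has. Choosing the largest coordinate of $\psi_f(f(X))$ attains the Bayes error.*

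**Proof.** Equation 2.2 with $p=\phi_0$ gives $H_h(\eta)\le\mathbb E(1-|\eta|^2)/2h^2<1/2h^2$. Take any $f$ with $H_h(f)\le1/2h^2$, and a point $e_0$ with $J_f(e_0)\le1/2h^2$. By the concavity noted after equation 2.4,

$$\ell_f(\pi,\pi-e_0)\le J_f(e_0)+\frac{1-|\pi|^2}{2h^2}\le\frac1{h^2}.$$

Let $g=f$ where $\ell_f(\eta,f)\le1/h^2$, and $g=\eta-e_0$ elsewhere. By inequality 2.3, $H_h(g)\le H_h(f)$, strictly unless $g=f$ almost surely.

For each $x$, some $k$ has $J_f(t_k-g(x))\le1/h^2$. If two points $e,e'$ satisfy this bound, Pinsker's inequality and the triangle inequality for total variation give

$$2\Phi(|e-e'|/2h)-1\le\sqrt2/h<2\Phi(1/2)-1,$$

where $\Phi$ is the standard gaussian distribution function. Since $2\Phi(s)-1\ge0.765s$ on $[0,1/2]$, we get $|e-e'|\le3.7$. The errors of $g$ therefore lie in a set of diameter $D\le3.7+2\sqrt2<6.53$.

After translation, some minimizing sequence $f_j$ thus takes values in a fixed closed ball. Along a subsequence the error laws converge weakly. By equations 2.4 and 2.5, $J_{f_j}$ then converges uniformly on bounded sets to $J(e)=\mathrm{KL}(\phi_e\|p)$, where $p$ is the limiting density. Let $f(x)$ be the lexicographically first minimizer of $\sum_k\eta_k(x)J(t_k-y)$ in the ball. Equation 2.2 gives $H_h(f)\le\lim H_h(f_j)=H_h^*$, which proves existence.

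Now let $f$ be any minimizer. It equals its modification $g$, so $D<6.53$, and inequality 2.7 gives $G_f=0$. Thus $b=\eta-f$ satisfies $b(x)=\mathbb E[M_f(E)\mid X=x]$. By equation 2.5, $M_f$ has Lipschitz constant $\rho=D^2/4h^2<2/3$. Given $X=x$, the error has mean $b(x)$ and total variance at most 1. Hence, outside a null set,

$$|b(x)-b(x')|\le\rho\sqrt{|b(x)-b(x')|^2+2},\quad\text{so}\quad|b(x)-b(x')|\le\rho\sqrt{\frac2{1-\rho^2}}.$$

The last bound is below 1.27. As $|t_k-\eta|\le\sqrt2$, we may take $D=1.27+2\sqrt2<4.1$. Then $\rho\le4.21/h^2$, and the same bound is below $7/h^2$. Centering gives part a, and also $|f|\le2$.

For part b, lemma 1 and equation 3.1 give $0.3\,|\psi_f(f(x))-\eta(x)|\le2|G_f(x)|$. Square and apply inequality 2.7. ∎

The excess error probability of the decoded classifier is at most $\sqrt2\,\mathbb E|\psi_f(f(X))-\eta(X)|$. Inequality 3.2 therefore converts excess entropy into excess classification error, uniformly in $K$.

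**3.2 A Turning Value for the Width.** We have not optimized the constant 4. For outputs in $S$, such as softmax outputs, we can find the exact width above which the force always distinguishes posteriors. Define

$$\tau(h)=\mathbb E\tanh\big(a(Z_1+a/2)\big),\qquad a=\sqrt2/h.$$

The expectation increases with both the positive shift and the slope. So $\tau$ decreases from 1 to 0, and $\tau(h_*)=1/2$ has a unique root, $h_*\approx0.91$.

**Theorem 2.** *If $h>h_*$, then $\Gamma_{f,y}$ is one-to-one on $S$ for every $K$, every distribution, every $S$-valued $f$, and every $y$. In particular, such an $f$ determines the posterior wherever $G_f=0$. If $h<h_*$, there are a problem and an $S$-valued $f$ with $\Gamma_{f,y}\equiv0$ at an output $y$ of positive probability.*

**Proof.** Let $\nu_k$ be the law of $E$ given $E+hZ=u$, averaged over $u\sim\phi_{t_k-y}$. Its mean is $M_f(t_k-y)$. Fix $i\ne j$ and a set $B$. Since $|E_i-E_j|\le2$, the log odds of $P(E\in B\mid u)$ change at rate at most $2\sqrt2/h^2$ in the direction $t_i-t_j$.

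Consider the hyperplane bisecting $t_i-y$ and $t_j-y$. At mirror points at distance $v$ from it, the two probabilities differ by at most $\tanh(\sqrt2v/h^2)$. The function $\phi_{t_i-y}-\phi_{t_j-y}$ is odd about the hyperplane and positive on one side. Integration gives $|\nu_i(B)-\nu_j(B)|\le\tau(h)$. As $\|E\|_1\le2$,

$$\|M_f(t_i-y)-M_f(t_j-y)\|_1\le4\tau(h).$$

The vector $\pi-\pi'$ is a combination of differences $t_i-t_j$ with nonnegative weights of sum $\|\pi-\pi'\|_1/2$. Hence

$$\|\Gamma_{f,y}(\pi)-\Gamma_{f,y}(\pi')\|_1\ge(1-2\tau(h))\,\|\pi-\pi'\|_1.$$

For the converse, take two equiprobable classes and put $d=t_1-t_2$. In each class, let the output be $y=(t_1+t_2)/2$ with probability $w$ and the wrong target otherwise. By symmetry, $M_f(\pm d/2)=\pm\gamma(w)d$ with $\gamma$ continuous. Here $\gamma(0)=\tau(h)>1/2>\gamma(1)$. At a $w$ with $\gamma(w)=1/2$, we have $\Gamma_{f,y}\equiv0$. ∎

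The classifier in this converse is a poor one. We show next that with narrow kernels, the force can lose the class information at a global minimizer.

## 4 EEM with Narrow Kernels

**4.1 Reversal and Erasure.** Consider a two-class problem with priors $q_1,q_2>0$. A *decision rule* is a classifier with values in $\{t_1,t_2\}$. Its error takes at most three values, and $H_0$ is the criterion of Silva et al. (2006). Both constant rules have entropy $H(q_1,q_2)$.

**Definition 1.** *The problem is strongly overlapped if $H_0(g)>H(q_1,q_2)$ for every decision rule $g$ that is not almost surely constant.*

An *$\varepsilon$-perturbation* is a problem within total variation distance $\varepsilon$ of the given one. It may have extra classes and finitely many extra input points.

**Theorem 3.** *Let a two-class problem on $\mathcal X$ be strongly overlapped. For every $\varepsilon>0$, there are $K$ and $h_0>0$ with the following properties.*

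*(a) There is a $K$-class $\varepsilon$-perturbation such that for every $h<h_0$ and every minimizer $f$, the difference $f_1-f_2$ is almost surely on $\mathcal X$ a strictly decreasing function of that problem's odds $\eta_1/\eta_2$.*

*(b) For every $h<h_0$, there is a $K$-class $\varepsilon$-perturbation whose minimizers are all almost surely constant on $\mathcal X$.*

*Minimizers exist in both cases. Conversely, suppose that a two-class problem has a decision rule $g$ with $H_0(g)<H(q_1,q_2)$. Then for $\varepsilon$ and $h$ small enough, independently of $K$, no $\varepsilon$-perturbation has a minimizer that is constant on $\mathcal X$.*

In case b, every decoder of the output errs with probability at least $\min(q_1,q_2)-2\varepsilon$. In case a, the same bound holds for the rule that picks the largest output, whatever biases are added. Indeed, the inputs assigned to class 1 then have odds no larger than those assigned to class 2. The Bayes error, in contrast, moves by at most $\varepsilon$.

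**Example:** Two equiprobable gaussian classes with unit variance and means one unit apart are strongly overlapped (see section A.2). This is one of the test problems of Silva et al. (2006). After the perturbation in part b, the Bayes error remains near 30.85%, while no decoder of the EEM output does appreciably better than 50%.

**4.2 Finite Problems.** Suppose there are finitely many inputs. An *atom* is a pair $\alpha=(x,c)$ of weight $w_\alpha=P(X=x,C=c)>0$. Its position is $z_\alpha=t_c-f(x)$. We use the following condition.

(F) Up to translation, $H_0$ has a unique minimizer $f^0$. Its values belong to $\{t_c-t_1:1\le c\le K\}$, and every input has an atom at $t_1$.

The distinct positions under $f^0$ are called *sites*, and $\mu_s$ is the total weight at site $s$. Sites are integer vectors with coordinate sum 1, so their squared distances are even. Write $s\sim s'$ if $|s-s'|^2=2$.

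Given a vector $\xi_x$ for each input, let $\bar\xi_s$ be its weighted mean over the atoms at $s$. For $\alpha=(x,c)$ at site $s$, put

$$F_\alpha=w_\alpha(\bar\xi_s-\xi_x)+\frac{w_\alpha}{\mu_s}\sum_{s'\sim s}\sqrt{\mu_s\mu_{s'}}\,(s-s').\tag{4.1}$$

We remove translations by fixing $f=f^0$ and $\xi=0$ at one input.

**Lemma 2.** *Assume (F), and let $\kappa_h=\frac{\sqrt\pi}2\,h\,e^{-1/4h^2}$. As $h\to0$:*

*(i) The minimizer $f_h$ eventually exists and is unique. Any critical point of the form $f^0+o(h)$ eventually equals $f_h$.*

*(ii) We have $f_h=f^0+\kappa_h(\xi+o(1))$, where $\xi$ is the unique solution of the equations $\sum_cF_{(x,c)}=0$, one for each input. At $f_h$, we have $h^2\nabla_{z_\alpha}H_h=\kappa_h(F_\alpha+o(1))$.*

*The same holds if the weights vary with $h$, on the same atoms, and converge to $w$. Hence the conclusions are uniform on compact sets of positive weights that satisfy (F) with the same $f^0$.*

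**Proof.** See appendix B.

The square roots in equation 4.1 are the source of the failure. A group of $n$ sites of weight $n^{-2}$ has vanishing probability but exerts a force of order one. The same square-root law appears in the high signal-to-noise expansion of mutual information for scalar constellations (Alvarado, Brännström, Agrell, & Koch, 2014). The leading approximation of a mixture's entropy by a discrete entropy was used by Vrins, Pham, and Verleysen (2007).

**4.3 The Perturbed Problem.** We first make the given problem finite. Partition $\mathcal X$ into finitely many cells of positive probability on which the posterior is nearly constant, and replace the posterior by its cell averages. The problem on cells is strongly overlapped. This amounts to finitely many strict inequalities, so it survives small changes of the cell posteriors.

We may therefore assume that the class-conditional cell probabilities $a_x$ and $b_x$ are positive, that the ratios $b_x/a_x$ are distinct, and, renaming the classes if needed, that $q_1>q_2$. These changes can be kept below $\varepsilon/2$ in total variation. Choose $\delta\in(0,1)$ so that $a_x+u(b_x-a_x)>0$ for all cells $x$ and all $u\in[-2\delta,1+2\delta]$.

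Let $K=n+3$ with $n$ large. In the rest of this section, $k$ ranges over $4,\dots,K$. Define

$$r_1=\sqrt{q_1},\quad r_2=\sqrt{q_2},\quad r_3=n^{-1/4},\quad r_k=\frac1{\delta n},\quad\lambda=\sum_cr_c,$$

$$A=\frac{(1+\delta)\lambda r_3}{r_2},\qquad Q=r_1+(1+\delta)r_3,\qquad R^*=\frac{\lambda Q}{\delta r_3}.\tag{4.2}$$

For large $n$, $Q<1$. The free parameters are $R\in[R^*/2,2R^*]$ and numbers $u_c\in[-2\delta,1+2\delta]$, with $u_1=0$ and $u_2=1$. Put $\rho_{xc}=a_x+u_c(b_x-a_x)$. Add new inputs $o_3,\dots,o_K$ and assign the following weights.

| Input | Atoms |
|---|---|
| cell $x$ | each class $c$, weight $w_{xc}=r_c^2\rho_{xc}$ |
| $o_3$ | class 3, weight $n^{-1/4}$; class 2, weight $A^2$ |
| $o_k$ | class $k$, weight $n^{-5/4}$; class 3, weight $(R/n)^2$ |

The added weight is $O(n^{-1/4})$, so after normalization this is an $\varepsilon$-perturbation for large $n$. Normalization multiplies all the $F_\alpha$ by one constant, which we omit. We call this the *full problem*. In the *merged problem*, the cells are replaced by a single input with weights $r_c^2$.

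**Lemma 3.** *For large $n$ and all allowed $R$ and $u$, both problems satisfy (F), with $f^0=0$ on the cells (or the merged input) and $f^0(o_c)=t_c-t_1$.*

**Proof.** $H_0$ depends only on which atoms coincide, so it takes finitely many values and has a minimizer. By section A.1, in the two-class cell problem every nonconstant $f$ has entropy at least $H(q_1,q_2)$ plus a positive gap independent of $K$. The added atoms number $O(n)$ and weigh $O(n^{-1/4})$. They change the entropy of any $f$ by $O(n^{-1/4}\log n)$. Thus a minimizer is constant on the cells, say zero.

The point $t_1$ then carries weight at least $q_1-o(1)$, and every other point at most $q_2+o(1)$. Suppose the class-$c$ atom of $o_c$, of weight $w$, is not at $t_1$. Change $f(o_c)$ to move it there. By the concavity of $-\mu\log\mu$, this transfer lowers the entropy by at least $w(\log(q_1/q_2)-o(1))$. The other atom of $o_c$ has weight $w'$ of order $n^{-1/4}w$. Its move raises the entropy by at most $w'(1+\log(1/w'))=o(w)$. This contradicts minimality. ∎

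Fix such an $n$. The sites are the $t_c$, the point $t_1+t_2-t_3$, and the points $t_1+t_3-t_k$. Let $F_c$ be the vector 4.1 for the class-$c$ atom of the merged input, at the solution $\xi$. Then $\sum_cF_c=0$. For $c\ge2$, that atom is alone at its site. With $r=\sum_cr_ct_c$ and $\bar t=n^{-1}\sum_kt_k$, we obtain

$$F_c=r_c(\lambda t_c-r+B_c),\qquad B_2=A(t_3-t_1),\quad B_3=R(\bar t-t_1),\quad B_k=0.\tag{4.3}$$

Let $u^*_1=0$, $u^*_2=1$, $u^*_3=-\delta$, and $u^*_k=1+\delta Q$. Then

$$\sum_cu_c^*r_c=\lambda,\qquad\sum_cu^*_cr_ct_c-r=Q\bar t-r_1t_1-(1+\delta)r_3t_3.$$

Substitution in equation 4.3 gives

$$V:=\sum_cu^*_cF_c=\delta r_3\,(R-R^*)\,(t_1-\bar t).\tag{4.4}$$

This vector vanishes and changes direction at $R^*$.

**4.4 Proof of Theorem 3.**

*4.4.1 Reversal.* Take $R=2R^*$ and $u=u^*$. With a single cell there is nothing to order, so assume there are at least two. Put

$$w_x=\sum_cw_{xc},\qquad\theta_x=\frac{b_x-a_x}{w_x},\qquad\bar\theta_c=\sum_x\rho_{xc}\theta_x.$$

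Since $w_x=a_x\sum_cr_c^2+(b_x-a_x)\sum_cr_c^2u_c$, the number $\theta_x$ is a strictly increasing function of $b_x/a_x$. Also $\sum_cr_c^2\bar\theta_c=\sum_xw_x\theta_x=0$, and therefore

$$\sum_cw_{xc}(\theta_x-\bar\theta_c)=\sigma\,(b_x-a_x),\qquad\sigma=1-\sum_cr_c^2u_c\bar\theta_c.\tag{4.5}$$

Multiplying by $\theta_x$ and summing gives $\sigma\sum_xw_x\theta_x^2=\sum_{x,c}w_{xc}(\theta_x-\bar\theta_c)^2>0$. Hence $\sigma>0$.

Start from the merged solution, with $\xi=0$ at the merged input. Set $\xi_x=\theta_xV/\sigma$ on the cells, and add $\bar\theta_1V/\sigma$ at each $o_c$. The mean at site $t_c$ increases by $\bar\theta_cV/\sigma$. The forces on the inputs $o_c$ are unchanged, and

$$F_{(x,c)}=\rho_{xc}F_c-w_{xc}(\theta_x-\bar\theta_c)V/\sigma.$$

By equations 4.4 and 4.5, the sum over $c$ is zero. Up to translation, this is therefore the solution for the full problem. Its first coordinate minus its second equals $\delta r_3R^*\theta_x/\sigma$, which increases strictly with $b_x/a_x$. Lemma 2 gives part a for the problem on cells.

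*4.4.2 Erasure.* Here we need an exact cancellation at positive $h$. At the minimizer of the merged problem, let $F_c^h=h^2\nabla_{z_c}H_h/\kappa_h$ for the atoms of the merged input. Stationarity gives $\sum_cF^h_c=0$. By lemma 2, $F_c^h\to F_c$ uniformly in $R$. For small $h$ the minimizer is unique and bounded, so it is continuous in $R$, and so is $F_c^h$.

Reflecting all outputs in the hyperplane of zero coordinate sum preserves $H_h$. By uniqueness, the minimizer lies in that hyperplane. By equation B.1, so does each $F^h_c$. These vectors are therefore determined by their coordinates $2,\dots,K$.

In those coordinates, the rows $F_c/r_c$, $c\ge2$, form the matrix $\lambda I+B-\mathbf 1r^\top$, where $B$ is strictly upper triangular. The row vector $\lambda r^\top(\lambda I+B)^{-1}$ has entries $r_2$, $-\delta r_3$, and $r_k+\delta r_3R/(n\lambda)$. Their sum is $\lambda-Q+\delta r_3R/\lambda$. Hence

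$$\det(\lambda I+B-\mathbf 1r^\top)=\lambda^{K-1}\big(1-r^\top(\lambda I+B)^{-1}\mathbf 1\big)=\lambda^{K-3}\delta r_3\,(R^*-R).\tag{4.6}$$

By the intermediate value theorem, for each small $h$ the vectors $F^h_2,\dots,F^h_K$ are linearly dependent at some $R_h$, and $R_h\to R^*$.

At $R^*$ the limiting matrix is a rank-one perturbation of an invertible matrix. So equation 4.4 is, up to a factor, the only linear relation among $F_2,\dots,F_K$. We can thus normalize the relation at $R_h$ so that

$$\sum_cu^h_cF^h_c=0,\qquad u^h_1=0,\quad u^h_2=1,\quad u^h\to u^*.$$

Form the full problem with the parameters $R_h$ and $u^h$, which are allowed for small $h$. Use the merged minimizer as a classifier, giving all cells the same output. The error law is that of the merged problem, so the gradient at each $o_c$ is zero. The gradient at cell $x$ is proportional to

$$\sum_c\rho_{xc}F^h_c=a_x\sum_cF^h_c+(b_x-a_x)\sum_cu^h_cF^h_c=0.$$

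This classifier is a critical point of the form $f^0+o(h)$. By lemma 2(i), it is the unique global minimizer. This gives part b for the problem on cells.

*4.4.3 Return to the Original Inputs.* Within each cell, give $X$ its original conditional law, independently of the class. For any classifier $f$, draw one value of $f$ from each cell. This gives a random classifier $f_\omega$ that is constant on cells. By equation 2.2,

$$H_h(f)=\mathbb E_\omega\big[H_h(f_\omega)+\mathrm{KL}(p_{f_\omega}\|p_f)\big].$$

So the minimizers of the finite problem remain minimizers. Conversely, if $f$ is a minimizer, then almost every $f_\omega$ is a minimizer with density $p_f$. These $f_\omega$ are translates of one another with the same error law, hence equal. Thus $f$ is almost surely a minimizer of the finite problem.

This proves parts a and b. The converse statement of the theorem is proved in section A.3. ∎

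## 5 EEM in Practice

**5.1 Wide Kernels.** Given $N$ independent examples, replace the error law by the empirical one in equations 2.1 and 3.1, and mark the resulting quantities with a hat. Thus $\hat H_h$ is, up to a constant, the entropy of the Parzen estimate. Let $\hat f$ minimize it over a finite set $\mathcal F$ of classifiers with $|f|\le2$, and let $\hat\psi$ be its empirical decoder.

**Theorem 4.** *Let $h\ge4$, and let $f^*$ be a centered minimizer from theorem 1. There is a constant $C_h$, depending only on $h$, such that*

$$\mathbb E|\hat\psi(\hat f(X))-\eta(X)|^2\le45\min_{f\in\mathcal F}\mathbb E|f(X)-f^*(X)|^2+C_h\sqrt{\frac{\log(2|\mathcal F|)}N}.\tag{5.1}$$

**Proof.** Constants may change from line to line. All errors have norm at most 3. Under $\phi_0$, the ratio $\phi_e/\phi_0$ is log normal, with a law depending only on $|e|/h$. By Jensen's inequality, each positive or negative moment of $\Lambda_f$ and $\hat\Lambda_f$ is bounded independently of $K$. Let

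$$\Delta=\max_{f\in\mathcal F}\Big(\|\hat\Lambda_f-\Lambda_f\|_{L^2(\phi_0)}+\big|\hat{\mathbb E}|E|^2-\mathbb E|E|^2\big|\Big).$$

Each term of the maximum is bounded, has mean $O(N^{-1/2})$, and changes by $O(1/N)$ when one example changes. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E\Delta\le C_h\sqrt{\log(2|\mathcal F|)/N}$.

Write the last term of equation 2.4 as $\int(\phi_e/\phi_0)(\log\Lambda_f)\,\phi_0$. Apply Hölder's inequality and $|\log a-\log b|\le|a-b|(1/a+1/b)$ to this integral and to its directional derivatives in $e$. For $|e|\le3$, we get

$$|\hat J_f(e)-J_f(e)|+|\hat M_f(e)-M_f(e)|\le C_h\Delta.$$

The same formula gives $|(\hat{\mathbb E}-\mathbb E)J_f(E)|\le C_h\Delta$. Hence $|\hat H_h-H_h|\le C_h\Delta$ on $\mathcal F$.

Since $G_{f^*}=0$, inequality 2.3 gives $2h^2(H_h(f)-H_h^*)\le\mathbb E|f-f^*|^2$. So, given the sample, inequality 2.7 yields

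$$\mathbb E|G_{\hat f}|^2\le\min_{\mathcal F}\mathbb E|f-f^*|^2+C_h\Delta.$$

Lemma 1, applied to the empirical law, gives $0.3\,|\hat\psi(\hat f)-\eta|\le2|G_{\hat f}|+C_h\Delta$. Square, use the boundedness of $G_{\hat f}$ and $\Delta$, and take expectations. ∎

For inputs in $\mathbb R^d$, enumerate the sigmoidal multilayer perceptrons with rational weights and linear outputs, projected onto the ball of radius 2. They approximate $f^*$ in $L^2$ under every input law (Hornik, 1991). If $\mathcal F$ consists of the first $N$ of them, decoded EEM is universally Bayes consistent at every fixed $h\ge4$.

**5.2 Narrow Kernels.** The reversal survives sampling. Condition (F) is open in the weights, and $\xi$ is continuous in them. By the uniformity in lemma 2, the reversed order holds on a neighborhood of the weights of section 4.4.1, for all small $h$. The empirical frequencies almost surely enter this neighborhood and stay there. From then on, the sample minimizer among classifiers constant on cells ranks the two main classes backward.

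## 6 Discussion and Conclusions

For the gaussian-smoothed Shannon entropy with one-hot targets, the kernel width decides whether EEM carries a distribution-free guarantee. For $h\ge4$, minimizing the entropy does maximize the mutual information with the class, and the Bayes error is attainable for every number of classes. For small $h$, even the global minimizer can discard the Bayes decision. Better optimization cannot repair this.

The results have limits. The number of classes in theorem 3 grows as $\varepsilon$ decreases, and $h_0$ is not explicit. Exact erasure requires a tuned perturbation. Reversal is stable, but the reversed differences are of order $\kappa_h$, and a decoder aware of the reversal can undo it. We have not determined the smallest width that protects all global minimizers, since theorem 2 gives the exact threshold only for a related property.

Finally, our criterion is the entropy integral of the Parzen density. Its resubstitution estimate and Rényi's quadratic entropy produce different forces between sites, and they need a separate analysis.

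## Appendix A: Additional Results

**A.1 Real Outputs Do Not Lower the Two-Class Discrete Entropy.** Consider a finite, strongly overlapped two-class problem with all weights positive. We show that the only minimizers of $H_0$ are the constants, in any output dimension.

Let $f$ be a minimizer, $\mu$ its error law, and $s$ a point of largest weight. Put $d=t_1-t_2$. Each input occupies a pair of points $(z,z+d)$. Let $\mathcal L=\{s-d,s-2d,\dots\}$, and let $\mathcal R$ contain all remaining points except $s$. Define a law $\nu$ by

$$\nu(s-d)=\mu(\mathcal L),\qquad\nu(s)=\mu(s),\qquad\nu(s+d)=\mu(\mathcal R).$$

Move each input with $z\in\mathcal L$ to $(s-d,s)$, and every other input to $(s,s+d)$. For each atom, the $\nu$-weight of its new position is at least the $\mu$-weight of its old one. If some input did not occupy $s$, then both of its points were in $\mathcal L$ or both in $\mathcal R$, and one of these inequalities is strict. Gibbs's inequality then shows that the move lowers the entropy.

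Hence every input occupies $s$. So $f$ is a translate of a decision rule, and it is constant by definition 1. The atoms have finitely many partitions, so the gap to nonconstant classifiers is positive and independent of the dimension.

**A.2 The Gaussian Example.** A nonconstant rule has class-conditional error rates $\alpha,\beta\in(0,1)$, say with $\beta\le\alpha$. With $D=1-\alpha-\beta$,

$$2(H_0-\log2)=-\alpha\log\alpha-\beta\log\beta-(1+D)\log(1+D).$$

This is positive if $D\le0$. Otherwise $D$ is at most the total variation distance between the classes, which is below 0.39. Their chi-square divergence is $e-1$, so the Cauchy-Schwarz inequality gives $D^2\le1.72\,\beta(1-\beta)$.

Rewrite the right side of the display as

$$(1-D)\,H\Big(\frac\alpha{1-D},\frac\beta{1-D}\Big)-\big[(1+D)\log(1+D)+(1-D)\log(1-D)\big].$$

Since $H(p,1-p)\ge(4\log2)\,p(1-p)$, the first term is at least $2.77\,\alpha\beta/(1-D)$. The bracket equals $D^2+D^4/6+\cdots\le1.03D^2$. As $(1-\beta)(1-D)=\alpha+\beta D\le1.39\alpha$, the bracket is at most $2.47\,\alpha\beta/(1-D)$. Thus $H_0>\log2$.

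**A.3 The Converse in Theorem 3.** Suppose a problem is a mixture, with weights $\lambda_j$, of problems in which $f$ has entropies $H_h^j$. The chain rule gives

$$\sum_j\lambda_jH^j_h\le H_h\le\sum_j\lambda_jH^j_h+H(\lambda).\tag{A.1}$$

Write an $\varepsilon$-perturbation as $(1-\varepsilon)P'+\varepsilon P''$, where $P'$ is the normalized common part of the two problems. Let $f$ be constant on $\mathcal X$ with finite entropy. Let $f'$ equal $f+g-t_1$ on $\mathcal X$ and $f$ elsewhere.

The difference $f'-f$ takes two values. Under $P''$, inequality A.1 and translation invariance therefore give $H_h(f')\le H_h(f)+\log2$. Applying inequality A.1 to the whole problem,

$$H_h(f')-H_h(f)\le(1-\varepsilon)\big[H_0^{P'}(g)-H_h^{P'}(f)\big]+\varepsilon\log2+H(\varepsilon,1-\varepsilon).$$

As $\varepsilon,h\to0$, the right side tends to $H_0(g)-H(q_1,q_2)<0$, uniformly in $K$ and in the perturbation. So $f$ is not a minimizer.

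## Appendix B: Proof of Lemma 2

**Proof.** Here $H_h$ is the mutual information between the atom $\alpha$ and $z_\alpha/h+Z$. Equations 2.2 and 2.5 give

$$h^2\nabla_{z_\alpha}H_h=\sum_\beta c_{\alpha\beta}(z_\alpha-z_\beta),\qquad c_{\alpha\beta}=\int\frac{w_\alpha\phi_{z_\alpha}\,w_\beta\phi_{z_\beta}}{p_f}.\tag{B.1}$$

*Localization.* Let $g_h$ satisfy $H_h(g_h)\le H_h(f^0)$. Along a subsequence, each difference $(z_\alpha-z_\beta)/h$ converges or tends to infinity. This divides the atoms into groups at finite scaled distances. The group can be read from the observation with vanishing error probability. By the chain rule and Fano's inequality,

$$H_h(g_h)\to H(\text{group})+I',$$

where $I'\ge0$ vanishes only if all the limiting differences within groups are zero.

Consider the linear equations $z_\alpha=z_\beta$ for atoms in the same group, with the outputs as unknowns. The $g_h$ solve them up to $O(h)$. The range of a linear map is closed, so there is an exact solution $g$. Therefore

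$$H_0(f^0)\le H_0(g)\le H(\text{group})\le H(\text{group})+I'\le H_0(f^0).$$

Equality holds throughout. So $g$ is a translate of $f^0$, the groups are its sites, and $I'=0$. Every input has an atom at $t_1$, whence $g_h=f^0+o(h)$.

*Uniqueness.* Write $f=f^0+h\zeta$. As $h\to0$, $H_h$ converges pointwise in $\zeta$ to $H_0(f^0)$ plus the mutual information conditional on the site.

In the scaled variables, the derivatives of $H_h$ of orders one to three are bounded uniformly. Indeed, they are sums of terms $\int(\partial p)\log p$ and $\int p\prod_i(\partial_ip/p)$. Terms of the first kind are bounded because $|\log p(u)|\le\text{const}+|u-z_\alpha/h|^2/2$ for every $\alpha$. In the second kind, each $\partial_ip/p$ is a conditional expectation of a polynomial in $Z$ with bounded coefficients, so it has bounded moments. The convergence therefore holds in $C^2$ on bounded sets.

For two atoms at site $s$, $c_{\alpha\beta}\to w_\alpha w_\beta/\mu_s$ as $h,\zeta\to0$. By equation B.1, the limiting Hessian at $\zeta=0$ is the quadratic form

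$$\sum_\alpha w_\alpha\,|\zeta_{x(\alpha)}-\bar\zeta_{s(\alpha)}|^2.\tag{B.2}$$

It is positive definite because all inputs meet at $t_1$ and one of them is fixed. Thus $H_h$ is strictly convex on a fixed ball around $\zeta=0$ for small $h$. Together with the localization, this proves part i.

*Forces between sites.* For atoms at different sites, the arithmetic-geometric mean inequality gives

$$c_{\alpha\beta}\le\int\sqrt{\phi_{z_\alpha}\phi_{z_\beta}}=e^{-|z_\alpha-z_\beta|^2/8h^2}.\tag{B.3}$$

In the stationarity equations, the within-site terms act on $f_h-f^0$ through a matrix that converges, up to sign, to that of the form B.2. Hence $f_h-f^0=O(e^{-1/5h^2})$. Inequality B.3 also gives $c_{\alpha\beta}=o(\kappa_h)$ when the sites are at squared distance 4 or more.

For $\alpha$ at $s$ and $\beta$ at $s'\sim s$, substitute

$$u=\tfrac12(s+s')+\tfrac12h^2y\,(s-s')+hv,\qquad y\in\mathbb R,\quad v\perp s-s'.$$

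Then $du=2^{-1/2}h^{K+1}\,dy\,dv$, and

$$\phi_s(u)=(2\pi h^2)^{-K/2}\exp\Big(-\frac1{4h^2}+\frac y2-\frac{h^2y^2}4-\frac{|v|^2}2\Big).$$

The formula for $\phi_{s'}$ has $-y$ in place of $y$.

Every other site is at squared distance at least $3/2$ from the midpoint, against $1/2$ for $s$ and $s'$. Its share of $p_f$ therefore tends to zero for fixed $(y,v)$. The displacement $f_h-f^0$ changes the logarithm of each gaussian by $o(1)(1+|y|+|v|)$. Dropping the other sites from the denominator bounds the rescaled integrand by a constant times $e^{-|y|/4-|v|^2/4}$. Dominated convergence now gives

$$c_{\alpha\beta}\sim\frac{h\,e^{-1/4h^2}}{2\sqrt\pi}\int\frac{w_\alpha w_\beta\,dy}{\mu_se^{y/2}+\mu_{s'}e^{-y/2}}=\kappa_h\,\frac{w_\alpha w_\beta}{\sqrt{\mu_s\mu_{s'}}}.$$

Insert these estimates in equation B.1 and divide by $\kappa_h$. The stationarity equations for $(f_h-f^0)/\kappa_h$ converge to $\sum_cF_{(x,c)}=0$. This system is nonsingular by the positivity of the form B.2, and part ii follows.

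Each step also applies to weights converging to $w$. Uniformity on compact sets follows by taking subsequences. ∎
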